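# ON THE WORST CASE LOCAL RATE OF NONSYMMETRIC MULTISECANT METHODS, WITH A LOWER BOUND FOR BROYDEN'S METHOD

Claude

*Autonomous unpublished manuscript*

## Introduction

Every local convergence theorem for a quasi-Newton method asks that its matrices be near the true derivative. The theorems which say how near fall into two families: those which bound the error of each matrix and disregard its origin, and those which follow a particular update formula.

To the first family belongs the theorem of Polak and Tits [12], which strengthens results of Garcia-Palomares and Mangasarian [4]. They apply a quasi-Newton method to the equalities among the Kuhn-Tucker conditions. They obtain R-linear convergence when the Hessian error stays below $c/\|J_*^{-1}\|$ with $c=1/2$, where $J_*$ is the Jacobian of these equalities at the solution. Their stabilized algorithm retains this local method as long as its steps stay under a geometric sequence with ratio $\gamma$. For arbitrary matrices, a scalar example shows that $1/2$ cannot be increased. However, matrices produced by quasi-Newton formulas satisfy secant equations, of which the theorem makes no use.

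The second family goes back to Broyden, Dennis and Moré [2]. For Broyden's formula [1], Griewank [6] related the asymptotic rate in Hilbert space to the essential norm of the initial error. Lin, Ye and Zhang [10] obtained a radius of convergence independent of the dimension, for relative errors below $1/2$ in the Frobenius norm. Formulas which retain several secant equations [5] include the two types of Anderson acceleration [3]. The second type, with a sliding window, has been analysed on contractions [14], [9]. For the first type, which approximates the Jacobian itself, Wei et al. [15] treat a restarted version and leave the sliding window open. We know of no earlier result which determines what retained secant equations add to the constant $1/2$ for general matrices.

We determine this exactly, at a strong Kuhn-Tucker triplet and in the Euclidean norm. If each matrix satisfies the last $p$ secant equations, the worst case R-factor is given by an extremal problem for polynomials, and the sharp replacement for $1/2$ is

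$$\cos^{p+2}\frac{\pi}{2p+4}.$$

This equals $1/2$ for $p=0$ and $3\sqrt3/8$ for $p=1$, and it behaves like $1-\pi^2/(8p)$ for large $p$. As in [12], the matrices need not be symmetric, and our examples use this freedom.

We then consider Broyden's formula, with Lipschitz second derivatives and a bound on the initial matrix only. The radius of convergence is independent of the dimension when $c<1/\sqrt2$. For $5/6<c<1$ it is, in the worst case, exponentially small in the dimension, and in Hilbert space the method can diverge on a linear equation. We do not determine the critical constant between these two values.

Three of our tools are borrowed. The sufficiency proof is a small gain argument in the manner of Zames [16]. The value of the polynomial problem for a zero on the unit circle is due to Lachance, Saff and Varga [8] (see [13] for earlier estimates); we include a proof. The Toeplitz identity behind the Broyden example is familiar from the theory of the Kaczmarz algorithm [7].

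## 2. Local Methods

We study the problem

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\},\qquad x\in\mathbb R^n, \tag{1}$$

with twice continuously differentiable data. Let $z=(x,\mu,\lambda)$, let $L=f+\langle\mu,g\rangle+\langle\lambda,h\rangle$, and put

$$H(z)=\frac{\partial^2L}{\partial x^2}(z),\qquad \Phi(z)=\big(\nabla_xL(z),\ h(x),\ (\mu^jg^j(x))_j\big).$$

**Assumption 1:** $z^*$ is a Kuhn-Tucker triplet satisfying second order sufficiency, strict complementarity and linear independence of the active constraint gradients. ¤

The matrix $J_*=\Phi'(z^*)$ is then nonsingular [11]. Norms are Euclidean or induced, unless stated otherwise. Put

$$\beta=\|J_*^{-1}\|,\qquad \omega(t)=\beta\max_{\|z-z^*\|\le t}\|\Phi'(z)-J_*\|.$$

Let $J(z,G)$ be $\Phi'(z)$ with its block $H(z)$ replaced by $G$. The local method of [12] is

$$J(z_k,G_k)\Delta z_k=-\Phi(z_k),\qquad z_{k+1}=z_k+\Delta z_k. \tag{2}$$

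We write $e_k=z_k-z^*$, $\ \Pi x=(x,0,0)$, and

$$y_j=\nabla_xL(x_{j+1},\mu_{j+1},\lambda_{j+1})-\nabla_xL(x_j,\mu_{j+1},\lambda_{j+1}).$$

**Assumption 2:** For given $c\ge0$ and integer $p\ge0$, and for all $k$,

$$\|G_k-H(z_k)\|\le c/\beta, \tag{3}$$

$$G_k\Delta x_j=y_j\qquad\text{for }\max(0,k-p)\le j<k. \tag{4}$$

¤

The case $p=0$, $c=1/2$ is condition (10) of [12], read with the inverse of $J_*$, as in its parent condition (A.4). In our examples $J_*$ is orthogonal, so the two readings agree.

For a polynomial $q$, let $\|q\|_\infty$ be its maximum modulus on the unit circle. For $0<\gamma\le1$, define $c_p(\gamma)$ by

$$\frac1{c_p(\gamma)}=\min\{\|q\|_\infty\mid q\text{ real},\ \deg q\le p+1,\ q(0)=1,\ q(\gamma)=0\}. \tag{5}$$

Lemma A1 shows that $c_p$ is continuous and strictly increasing, and that

$$\frac{\gamma}{1+\gamma^{p+1}}\le c_p(\gamma)\le\gamma,\qquad c_p(1)=\cos^{p+2}\frac{\pi}{2p+4}. \tag{6}$$

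**Theorem 1** (Local convergence): Let Assumptions 1 and 2 hold, with $c<c_p(\gamma)$ and $0<\gamma<1$. There are $C$, depending only on $p,c,\gamma$, and $\delta>0$, depending only on these and on $\omega$, such that if $\|e_0\|\le\delta$, then (2) is well defined and

$$\|z_k-z^*\|\le C\gamma^k\|z_0-z^*\|\qquad\text{for all }k.$$

In particular, the method is locally R-linearly convergent for every $c<c_p(1)$.

**Proof:** Choose $c'\in(c,c_p(\gamma))$, and let $\eta$ and $C\ge1$ be given by Theorem A1 for $c'$. Choose $t>0$ with $3\omega(2t)\le\min(\eta,c'-c)$, and put $\delta=t/C$.

Suppose that $z_0,\dots,z_k$ lie within $t$ of $z^*$, and let $E_k=J_*^{-1}J(z_k,G_k)-I$. By (3), $\|E_k\|\le c+\omega(t)\le c'<1$, so $z_{k+1}$ is defined. By (2),

$$\|e_{k+1}+E_k\Delta z_k\|=\|e_k-J_*^{-1}\Phi(z_k)\|\le\eta\|e_k\|.$$

For $j$ as in (4), we have $y_j=\bar H_j\Delta x_j$, where $\bar H_j$ is an average of values of $H$ at points within $2t$ of $z^*$. Hence

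$$E_k\Delta z_j=J_*^{-1}\big[(\Phi'(z_k)-J_*)\Delta z_j+\Pi(\bar H_j-H(z_k))\Delta x_j\big]$$

has norm at most $3\omega(2t)\|\Delta z_j\|\le\eta\|\Delta z_j\|$. The same estimates hold at earlier indices. Theorem A1 now gives $\|e_{k+1}\|\le C\gamma^{k+1}\|e_0\|\le t$, which continues the induction. ¤

A standard way to satisfy (4) is the generalized Broyden formula, or Anderson acceleration of the first type [3]:

$$G_k=G+(Y_k-GS_k)(S_k^TS_k)^{-1}S_k^T. \tag{7}$$

Here $G_0=G$ is fixed, and the columns of $S_k$ and $Y_k$ are the $\Delta x_j$ and $y_j$ in (4).

**Corollary 1:** Let Assumption 1 hold, and let $\|G-H(z^*)\|<c_p(1)/\beta$. Suppose that the matrices $S_k$, with columns normalized, have least singular value at least a fixed $\sigma>0$. (For $p=1$ this holds whenever the steps are nonzero.) Then (2), (7) is locally R-linearly convergent.

**Proof:** Let $Q_k$ be the orthogonal projection onto the complement of the range of $S_k$. Then

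$$G_k-H(z^*)=(G-H(z^*))Q_k+(Y_k-H(z^*)S_k)(S_k^TS_k)^{-1}S_k^T.$$

While the iterates stay within $t$ of $z^*$, the last term has norm at most $\sqrt p\,\omega(2t)/(\beta\sigma)$. For small $t$, (3) therefore holds with some $c<c_p(1)$ at every stage of the preceding induction. ¤

Our constrained examples have the form

$$\min\{f_0(v)+w\mid -w\le0\},\qquad x=(v,w), \tag{8}$$

where $f_0(v)=\frac12\|v\|^2$ near $0$. The point $z^*=(0,0,1)$ satisfies Assumption 1, $H(z^*)=I\oplus0$, and $J_*$ is orthogonal. If $(w_0,\mu_0)=(0,1)$ and $G_k=B_k\oplus0$, then $(w_k,\mu_k)$ never moves, and (2) reduces to

$$B_k(v_{k+1}-v_k)=-\nabla f_0(v_k). \tag{9}$$

**Theorem 2** (Sharpness): Let $p\ge0$ and $0<\gamma\le1$, and consider (8) with $f_0(v)=\frac12\|v\|^2$ on $\mathbb R^{p+1}$. There are starting points $z_0\ne z^*$ arbitrarily near $z^*$, and matrices satisfying Assumption 2 with $c=c_p(\gamma)$, for which

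$$\|z_k-z^*\|=\gamma^k\|z_0-z^*\|,\qquad \|\Delta z_k\|=\gamma^k\|\Delta z_0\|>0.$$

For $k\ge p$, these matrices are given by (7), with $\|G-H(z^*)\|=c_p(\gamma)$.

**Proof:** Apply Theorem A2 to (9), and rescale the $v_k$. ¤

Thus, for $0<c<c_p(1)$, the worst R-factor under Assumption 2 is exactly the solution $\gamma$ of $c_p(\gamma)=c$. At $c=c_p(1)$, local convergence fails.

The first $p$ matrices in Theorem 2 use steps which precede $z_0$. As an example for formula (7), it therefore needs $p+1$ starting points. For $p=1$ one point suffices, as we show next. We do not know whether this is so for $p\ge2$.

**Example 1:** Let $p=1$ and $f_0(v)=\frac12\|v\|^2$ on $\mathbb R^3=\mathbb C\times\mathbb R$. Put

$$b=\frac{3+\mathrm i\sqrt2}{8},\quad T=1-\frac1b,\quad u=\frac{-4+5\mathrm i\sqrt2}{11},\quad \xi=\frac{-1+2\mathrm i\sqrt2}{3},\quad a^2=\frac{2048}{363}.$$

Let $B=b\oplus1$, so that $\|B-I\|=3\sqrt3/8=c_1(1)$. We claim that (7), with $G=B\oplus0$, generates

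$$v_0=(1,a),\qquad v_1=(T,0),\qquad v_k=(Tu\,\xi^{k-2},0)\quad(k\ge2).$$

Since $|\xi|=1$, no nonzero multiple of this sequence converges.

The first step is $v_1=v_0-B^{-1}v_0$. For $k\ge1$, let $s_k=v_{k+1}-v_k$, and let $Q_k$ project onto $s_{k-1}^\perp$. Then (9) reads $(B-I)Q_ks_k=-v_{k+1}$.

- For $k=1$, we have $Q_1s_1=s_1+\frac38s_0=((T-1)u,-\frac38a)$, and $(b-1)(T-1)=-T$.
- For $k\ge2$, the step $s_{k-1}$ is a real multiple of $(2+\mathrm i\sqrt2)v_k$. Hence $Q_ks_k=\frac89(-1+\mathrm i\sqrt2)v_k$, and multiplication by $b-1$ gives $-\xi v_k$. ¤

The improvement on $1/2$ depends on the norm.

**Example 2:** Consider the equation $v=0$ in $\mathbb R^{p+2}$ with the maximum norm, indexing coordinates modulo $p+2$. Let $v_k$ have entry $-1$ in position $k$ and $1$ elsewhere. Put $B_ku=u+\frac12u^{(k+1)}v_{k+1}$, where $u^{(k+1)}$ is the coordinate of $u$ in position $k+1$. Then $\|B_k-I\|=1/2$, $B_ks_k=-v_k$, and $B_ks_j=s_j$ for $k-p\le j<k$. In this norm, no number of secant equations improves $1/2$ uniformly in the dimension. ¤

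## 3. Broyden's Formula

We now restrict only the first matrix, and compute the others from

$$G_{k+1}=G_k+\frac{(y_k-G_k\Delta x_k)\Delta x_k^T}{\|\Delta x_k\|^2}, \tag{10}$$

with $G_{k+1}=G_k$ if $\Delta x_k=0$.

**Assumption 3:** $\|G_0-H(z^*)\|\le c/\beta$, and for some $\Lambda>0$, $\omega(t)\le\Lambda t$ for $0\le t\le1/\Lambda$. ¤

**Theorem 3:** Consider the method (2), (10) under Assumptions 1 and 3.

(i) If $c<1/\sqrt2$, there are $\delta>0$ and $\theta<1$, depending only on $c$, such that $\|e_0\|\le\delta/\Lambda$ implies that the method is well defined, $\|\Delta z_{k+1}\|\le\theta\|\Delta z_k\|$ for all $k$, and $z_k\to z^*$.

(ii) If $c<1$, there is a $\delta\in(0,1)$, depending only on $c$, such that $\|e_0\|\le\delta^n/\Lambda$ implies that the method is well defined and $z_k\to z^*$.

(iii) If $5/6<c<1$, there is a $\Lambda$, depending only on $c$, with the following property. For each $n\ge3$, there are a problem and a matrix $G_0$ satisfying both assumptions, and a point with

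$$\|z_0-z^*\|=\Big(\frac5{6c}\Big)^{2(n-2)},$$

from which the method does not converge to $z^*$.

**Proof:** For (i) and (ii), fix $c'\in(c,1)$, with $c'<1/\sqrt2$ in case (i). All implied constants depend only on $c$ and $c'$. Put $D_k=\beta(G_k-H(z^*))$ and $K=\beta^{-1}J_*^{-1}\Pi$, so that $\|K\|\le1$. Call $k$ regular if $\|D_k\|\le c'$ and $\Lambda\|e_k\|\le\varepsilon$, where $\varepsilon$ is a sufficiently small constant. At a regular index,

$$J_*^{-1}J(z_k,G_k)=I+KD_k\Pi^T+O(\Lambda\|e_k\|).$$

Hence the step is defined, $\|\Delta z_k\|$ and $\|e_k\|$ are within constant factors of each other, and

$$e_{k+1}=-KD_k\Delta x_k+O(\Lambda\|e_k\|^2), \tag{11}$$

$$D_{k+1}=D_kP_k+R_k,\qquad \|R_k\|=O(\Lambda\|e_k\|). \tag{12}$$

Here $P_k$ projects onto $\Delta x_k^\perp$, and $R_k=\beta(y_k-H(z^*)\Delta x_k)\Delta x_k^T/\|\Delta x_k\|^2$, with $R_k=0$ if $\Delta x_k=0$.

Our induction hypothesis is that $0,\dots,k$ are regular and that $\Lambda\sum_{j\le k}\|e_j\|\le\varepsilon'$. For a small enough constant $\varepsilon'$, this gives $\sum_{j\le k}\|R_j\|\le c'-c$ and makes $k+1$ regular. It remains to bound the errors up to index $k+1$.

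(i) For $j\le k$, subtracting two instances of (11) and using (12) gives

$$\Delta z_{j+1}=-KD_j(P_j\Delta x_{j+1}-\Delta x_j)+O(\varepsilon\|\Delta z_j\|).$$

The two vectors in parentheses are orthogonal. For small $\varepsilon$, there is therefore a $c''<1/\sqrt2$ such that

$$\|\Delta z_{j+1}\|^2\le c''^2\big(\|\Delta z_{j+1}\|^2+\|\Delta z_j\|^2\big).$$

The steps thus contract by the factor $\theta=c''/\sqrt{1-c''^2}<1$. Hence $\|e_j\|=O(\theta^j\|e_0\|)$ for $j\le k+1$, and the induction closes if $\Lambda\|e_0\|$ is small.

(ii) We use the Frobenius norm argument of [2]. Let $\tau_j=\|D_j\Delta x_j\|/\|\Delta x_j\|$, or $0$ if $\Delta x_j=0$. By (12),

$$\|D_{j+1}\|_F^2=\|D_j\|_F^2-\tau_j^2+\|R_j\|^2,$$

so $\sum_{j\le k}\tau_j^2\le n+1$. At most $16(n+1)$ indices have $\tau_j>1/4$, and at each of them the error grows by a bounded factor. At every other index, (11) gives $\|e_{j+1}\|\le\frac12\|e_j\|$. Hence $\|e_j\|\le\Gamma^n2^{-j}\|e_0\|$ for $j\le k+1$, with a constant $\Gamma$. The induction closes for small $\delta$.

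(iii) Put $r=(6c/5)^2>1$ and $N=n-2$. Take $B_0$ and $v_0,\dots,v_N\in\mathbb R^{N+1}$ from Theorem A3, scaled so that $\|v_k\|=r^{k-N}$. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. In (8), take

$$f_0(v)=\tfrac12\|v\|^2-\chi\Big(\frac{\|v-v_N\|^2}{(1-1/r)^2}\Big)\langle v_N,v-v_N\rangle.$$

The third derivative of $f_0$ is bounded in terms of $c$ alone. Since $\nabla f_0(v)=v$ for $\|v\|\le1/r$, the method reaches $v_N$. There $\nabla f_0(v_N)=0$, so it terminates at a point other than $z^*$. ¤

We have $c_1(1)<1/\sqrt2$ and $5/6<c_5(1)=0.837\ldots$. Uniformly in the dimension, the whole history stored by Broyden's formula is therefore worth more than one exact secant equation, but less than five.

## 4. Stabilization

Let (1) have inequality constraints only. Algorithm 1 of [12] has parameters $\gamma\in(0,1)$ and $K_\mu,K_g,K_z>0$. It continues a local run, begun when its counter equals $k_0$, as long as

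$$\min_j\mu_k^j\ge-K_\mu\gamma^{k_0+k},\qquad \max_jg^j(x_k)\le K_g\gamma^{k_0+k},\qquad \|\Delta z_k\|\le K_z\gamma^{k_0+k}. \tag{13}$$

The function $c_p$ gives the error that this test can accommodate.

**Theorem 4:** (i) Let Assumptions 1 and 2 hold with $c<c_p(\gamma)$. There is a $\delta>0$ such that every run with $\|e_0\|\le\delta\gamma^{k_0}$ satisfies (13) for all $k$.

(ii) Let $c>c_p(\gamma)$. The problem of Theorem 2 has runs which satisfy Assumption 2, start arbitrarily near $z^*$ and converge to $z^*$, but violate (13) for every choice of $k_0$ and $K_z$.

**Proof:** (i) Near $z^*$, we have $\mu_k^j\ge-\|e_k\|$ and $g^j(x_k)\le\text{const}\cdot\|e_k\|$. Also $\|\Delta z_k\|\le\|e_k\|+\|e_{k+1}\|$. Now apply Theorem 1.

(ii) By continuity, $c_p(\gamma')\le c$ for some $\gamma'\in(\gamma,1)$. Apply Theorem 2 with $\gamma'$. ¤

For matrices with no secant property, the critical value is $c_0(\gamma)=\gamma/(1+\gamma)$. Condition (10) of [12] alone therefore does not ensure acceptance of a local run, for any $\gamma<1$.

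## APPENDIX

The results below make no reference to constraints.

**Lemma A1:** The function $c_p$ is continuous and strictly increasing on $(0,1]$, and satisfies (6).

**Proof:** For $\gamma<\gamma'$, the substitution $q(\zeta)\mapsto q(\gamma\zeta/\gamma')$ is a bijection between the corresponding admissible sets in (5). The maximum principle, applied to $q$ and to its reversal, gives

$$c_p(\gamma)<c_p(\gamma')\le(\gamma'/\gamma)^{p+1}c_p(\gamma).$$

The bound $c_p(\gamma)\le\gamma$ is the Schwarz-Pick lemma. The lower bound in (6) comes from $q=(1-\zeta/\gamma)\sum_{l=0}^p(\gamma\zeta)^l$, whose modulus on the circle is $|1-(\gamma\zeta)^{p+1}|/\gamma$.

Now put $N=p+2$ and $\kappa=\cos(\pi/2N)$. By reversal, $1/c_p(1)$ is the least norm of a real monic polynomial of degree $N-1$ which vanishes at $1$. With $T_N$ the Chebyshev polynomial, the formula

$$R(e^{\mathrm i\theta})=e^{\mathrm iN\theta/2}\,T_N(\kappa\cos(\theta/2))$$

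defines a real polynomial of degree $N$ with leading coefficient $\kappa^N/2$. Thus $P=2R'/(N\kappa^N)$ is monic.

For $0\le\theta\le2\pi$, define $\phi\in[\pi/2N,\pi-\pi/2N]$ by $\cos\phi=\kappa\cos(\theta/2)$. Differentiating the formula for $R$ gives

$$P(e^{\mathrm i\theta})=\kappa^{-N}e^{\mathrm i(N-2)\theta/2}\big(\cos N\phi+2\mathrm i\phi'\sin N\phi\big),\qquad 2\phi'=\frac{\kappa\sin(\theta/2)}{\sin\phi}\in[0,1).$$

Hence $P(1)=0$ and $\|P\|_\infty=\kappa^{-N}$. The norm is attained at the points $0<\theta_1<\dots<\theta_{N-1}<2\pi$ where $\phi=j\pi/N$.

Suppose that a competitor $\tilde P$ has smaller norm. Then $P-\tilde P=(\zeta-1)a$ with $\deg a\le N-3$, and $\operatorname{Re}[(P-\tilde P)\bar P]>0$ at each $e^{\mathrm i\theta_j}$. For $N=2$ this is impossible, since $a=0$. For $N\ge3$ it says that

$$\operatorname{Re}\big[\mathrm i\,e^{-\mathrm i(N-3)\theta/2}a(e^{\mathrm i\theta})\big]$$

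has sign $(-1)^j$ at $\theta_j$, and so has at least $N-2$ zeros in $(0,2\pi)$. But this function is $e^{-\mathrm i(N-3)\theta/2}$ times a nonzero polynomial in $e^{\mathrm i\theta}$ of degree at most $N-3$, a contradiction. ¤

**Theorem A1:** Let $0\le c<c_p(\gamma)$. There are $\eta>0$ and $C$, depending only on $p,c,\gamma$, with the following property. Let $e_0,\dots,e_m$ be vectors in a Euclidean space, and let $s_k=e_{k+1}-e_k$. Suppose that there are matrices $E_k$, $0\le k<m$, such that

$$\|E_k\|\le c,\qquad \|e_{k+1}+E_ks_k\|\le\eta\|e_k\|, \tag{A.1}$$

$$\|E_ks_j\|\le\eta\|s_j\|\qquad\text{for }k\ge p,\ k-p\le j<k. \tag{A.2}$$

Then $\|e_k\|\le C\gamma^k\|e_0\|$ for $0\le k\le m$.

**Proof:** Take $\eta\le1$. By (A.1),

$$\|e_{k+1}\|\le\frac{2}{1-c}\|e_k\|. \tag{A.3}$$

Let $q=\sum q_l\zeta^l$ attain the minimum in (5), and put $b_l=\sum_{j\le l}q_j\gamma^j$. Since $q(0)=1$ and $q(\gamma)=0$, for $k\ge p$ we have

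$$d_k:=\sum_{l=0}^{p+1}q_l\gamma^le_{k+1-l}=s_k+\sum_{l=1}^pb_ls_{k-l}.$$

By (A.1) and (A.2), $\|e_{k+1}+E_kd_k\|\le C_1\eta\sum_{l=0}^p\|e_{k-l}\|$. In terms of $u_k=\gamma^{-k}e_k$, this gives

$$\|u_{k+1}\|\le c\,\Big\|\sum_{l=0}^{p+1}q_lu_{k+1-l}\Big\|+C_2\eta\sum_{l=0}^p\|u_{k-l}\|,\qquad p\le k<m. \tag{A.4}$$

Extend $u_k$ by zero outside $0\le k\le m$, and let $S=(\sum\|u_k\|^2)^{1/2}$. By Parseval's identity, convolution with $(q_l)$ has $\ell^2$ operator norm at most $\|q\|_\infty=1/c_p(\gamma)$. Using (A.3) for the first $p+1$ terms and (A.4) for the others, we obtain

$$S\le C_3\|e_0\|+\Big(\frac c{c_p(\gamma)}+(p+1)C_2\eta\Big)S.$$

The constants $C_1,C_2,C_3$ depend only on $p,c,\gamma$. For small $\eta$ the coefficient of $S$ is less than $1$, and hence $S\le C\|e_0\|$. ¤

**Theorem A2:** Let $p\ge0$ and $0<\gamma\le1$. There are a matrix $E$ on $\mathbb R^{p+1}$ with $\|E\|=c_p(\gamma)$, and vectors $v_k$, $k\in\mathbb Z$, with the following properties. Put $s_k=v_{k+1}-v_k$, and let $Q_k$ be the orthogonal projection onto $\{s_{k-p},\dots,s_{k-1}\}^\perp$. Then any $p+1$ consecutive steps are linearly independent, and

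$$\|v_k\|=\gamma^k,\qquad \|s_k\|=\gamma^k\|s_0\|,\qquad (I+EQ_k)s_k=-v_k.$$

In particular, $B_k=I+EQ_k$ is nonsingular and satisfies $B_ks_j=s_j$ for $k-p\le j<k$.

**Proof:** Let $q$ attain the minimum in (5), and let $Z$ be the set of points of the circle at which $|q|=\|q\|_\infty$. Since $q$ is not a monomial, $\|q\|_\infty^2-|q|^2$ is a nonzero, nonnegative trigonometric polynomial of degree at most $p+1$. Hence $Z$ has at most $p+1$ points.

The polynomials

$$a_l=(\zeta/\gamma)^l(1-\zeta/\gamma),\qquad l=1,\dots,p,$$

span the real polynomials of degree at most $p+1$ which vanish at $0$ and $\gamma$. The origin lies in the convex hull of the vectors $(\operatorname{Re}\,\overline{q(\zeta)}a_l(\zeta))_{l=1}^p$, $\zeta\in Z$. Otherwise, some real combination $a$ of the $a_l$ would have $\operatorname{Re}\,\bar qa<0$ on $Z$, and $q+\varepsilon a$ would have smaller norm for small $\varepsilon>0$. There is therefore a probability measure $\nu$ on $Z$, which we may take invariant under conjugation, such that

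$$\int\bar q\,a_l\,d\nu=0,\qquad l=1,\dots,p. \tag{A.5}$$

Let $V$ be the real Hilbert space of those $a\in L^2(\nu)$ with $a(\bar\zeta)=\overline{a(\zeta)}$. Its dimension is at most $p+1$. Put $v_k=\gamma^k\zeta^{-k}$, and let $E$ be multiplication by $-1/q$. Since $|q|=1/c_p(\gamma)$ on $Z$, all the assertions about norms hold.

We have $s_k=v_{k+1}(1-\zeta/\gamma)$ and $s_{k-l}=v_{k+1}a_l$. The vector $v_{k+1}q$ differs from $s_k$ by a combination of $s_{k-p},\dots,s_{k-1}$, and by (A.5) it is orthogonal to these steps. Hence

$$Q_ks_k=v_{k+1}q,\qquad (I+EQ_k)s_k=s_k-v_{k+1}=-v_k.$$

Finally, $Q_ks_k\ne0$ for every $k$. Thus any $p+1$ consecutive steps are independent, and $\dim V=p+1$. ¤

In the next two results, $dm$ is normalized arc length on the unit circle, and $P_+$ is the orthogonal projection of $L^2(m)$ onto the nonnegative frequencies.

**Lemma A2:** Define, with the branch of the square root equal to $1$ at $0$,

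$$\Psi(\zeta)=\frac{2(1-\zeta)}{1+\zeta+\sqrt{1-\zeta+\zeta^2}},\qquad F=\frac{1+\Psi}2=\sum_{j\ge0}\rho_j\zeta^j,\qquad d\nu=\operatorname{Re}\Psi\,dm.$$

(i) $\nu$ is a probability measure whose support is the arc $\pi/3\le\theta\le5\pi/3$, and $\int\zeta^jd\nu=\rho_{|j|}$.

(ii) $|F(\zeta)|\le\frac56|1-\zeta|$ on this arc.

(iii) For every polynomial $a$,

$$\int|P_+(\bar Fa)|^2\,|F|^{-2}\,d\nu\le\int|a|^2\,d\nu.$$

**Proof:** A zero of the denominator of $\Psi$ would satisfy $3\zeta=0$, and at $0$ the denominator equals $2$. So $\Psi$ is analytic in the disc and continuous on its closure. Its coefficients are real, and $\Psi(0)=1$.

On the circle, $1-\zeta+\zeta^2=\zeta(2\cos\theta-1)$. The branch of the root on each of the two arcs between its zeros is fixed by its positive values at $\zeta=\pm1$.

For $|\theta|\le\pi/3$, the root is $e^{\mathrm i\theta/2}\sqrt{2\cos\theta-1}$, and $\Psi$ is purely imaginary.

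For $\pi/3\le\theta\le5\pi/3$, put $t=2\sin(\theta/2)=|1-\zeta|$ and $\tau=\sqrt{t^2-1}$. The root is then $-\mathrm ie^{\mathrm i\theta/2}\tau$, and

$$\Psi=\frac{2t}3\big(\tau-2\mathrm i\cos(\theta/2)\big),\qquad |\Psi|^2=\frac{4t^2}3.$$

Since $\operatorname{Re}\Psi=F+\bar F-1$, this proves (i). With $\alpha=\tau/t$ we have $t^{-2}=1-\alpha^2$, so

$$\frac{|1+\Psi|^2}{t^2}=1-\alpha^2+\frac43\alpha+\frac43=\frac{25}9-\Big(\alpha-\frac23\Big)^2.$$

This proves (ii).

For (iii), note that $\operatorname{Re}F\ge1/2$ on the closed disc. Hence $b=1-1/F$ is bounded and analytic, and $(1-|b|^2)\,dm=|F|^{-2}d\nu$. Let $u=P_+(\bar Fa)$. Multiplication by $1-\bar b=1/\bar F$ preserves the space of strictly negative frequencies, so $a=u-P_+(\bar bu)$. With norms and inner products in $L^2(m)$,

$$\int|a|^2d\nu=2\operatorname{Re}\langle u,a\rangle-\|a\|^2=\|u\|^2-\|P_+(\bar bu)\|^2\ge\int|u|^2(1-|b|^2)\,dm.$$

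This is (iii). ¤

**Theorem A3:** Let $5/6\le c<1$ and $r=(6c/5)^2$. On a separable real Hilbert space, there are an operator $B_0$ with $\|B_0-I\|\le c$ and a point $v_0\ne0$ such that Broyden's method for the equation $v=0$ is well defined and

$$\|v_k\|=r^k\|v_0\|\qquad\text{for all }k.$$

For each $N\ge1$, the same can be achieved for $k\le N$ in $\mathbb R^{N+1}$.

**Proof:** Take $\nu$ from Lemma A2, and work in the real space of those $a\in L^2(\nu)$ with $a(\bar\zeta)=\overline{a(\zeta)}$. Put

$$u_k=\zeta^k,\qquad v_k=\frac{r^k\zeta^k}{r\zeta-1},\qquad s_k=v_{k+1}-v_k=r^ku_k.$$

Then $\|v_k\|=r^k\|v_0\|$ and $\langle u_j,u_k\rangle=\rho_{|k-j|}$, with $\rho_0=1$. For real polynomials $a$, define

$$Ea=-\frac{r\zeta}{r\zeta-1}\,P_+(\bar Fa),\qquad\text{so that}\qquad Eu_k=-\sum_{j=0}^k\rho_{k-j}\,r^{-j}v_{j+1}. \tag{A.6}$$

We have $|r\zeta-1|^2=r|\zeta-1|^2+(r-1)^2$. Parts (ii) and (iii) of Lemma A2 therefore give

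$$\|Ea\|^2\le r\int\frac{|P_+(\bar Fa)|^2}{|1-\zeta|^2}\,d\nu\le\frac{25r}{36}\|a\|^2=c^2\|a\|^2.$$

Extend $E$ by continuity, and by zero on the orthogonal complement of the polynomials. Define

$$B_k=I+E+\sum_{j=0}^{k-1}r^{-j}v_{j+1}\langle u_j,\cdot\rangle.$$

By (A.6), $B_ku_k=u_k-r^{-k}v_{k+1}$. It follows that

$$B_ks_k=-v_k,\qquad B_{k+1}=B_k+\frac{(s_k-B_ks_k)\langle s_k,\cdot\rangle}{\|s_k\|^2}.$$

These are the equations of Broyden's method. Moreover, $B_{k+1}-I$ is $B_k-I$ multiplied on the right by an orthogonal projection. Hence $\|B_k-I\|\le c<1$, and every $B_k$ is invertible.

For the last assertion, work in the span of $v_0,\dots,v_N$, which has dimension $N+1$. Define $E$ by (A.6) on the span of $u_0,\dots,u_{N-1}$, and by zero on its orthogonal complement. The norm bound and the first $N$ steps are unchanged. ¤
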